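# A PROJECTED CONJUGATE GRADIENT METHOD THAT KEEPS THE CLASSICAL ERROR BOUND UNDER EVERY CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We propose a projected conjugate gradient (CG) method for minimizing a $\mu$-strongly convex function with $L$-Lipschitz gradient over a closed convex set, where $\mu$ and $L$ are known. It stores a fixed number of vectors and makes at most seven projections per iteration. For a quadratic objective, an iteration costs one matrix-vector product, and the iterates are exactly those of CG when the set is affine. Over every closed convex set, they satisfy the classical Chebyshev bound of CG on the objective error, with the same constant. For a nonquadratic objective, the same method reaches relative accuracy $\varepsilon$ with $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ gradient evaluations. A restarted version terminates finitely on nondegenerate quadratic programs over polyhedra.

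**Key words:** *conjugate gradient, PRP, projection, optimal complexity, finite termination*

**Mathematics Subject Classification:** *90C25, 90C20, 65K05*

## 1 Introduction

On a strictly convex quadratic, the Polak-Ribière-Polyak (PRP) method [18, 19] with exact line search is the CG method of Hestenes and Stiefel [10]. It stores a few vectors and terminates finitely. If the Hessian has its spectrum in $[\mu,L]$ and $\kappa=L/\mu$, it satisfies

$$f(x_k)-f^*\le \frac{f(x_0)-f^*}{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)^2}\le 4\rho^{2k}\big(f(x_0)-f^*\big),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{1.1}$$

where $T_k$ is the Chebyshev polynomial. The usual proofs rest on orthogonality, which a projection destroys.

Zhou [22] extended the PRP method to a closed convex set $\Omega$ by projecting each step and using a non-descent line search. He proved that the stationarity residual has lower limit zero, without assuming convexity of $f$, and observed faster convergence than the projected gradient method. No rate is given there. Moreover, his proof shows that the PRP coefficient tends to zero whenever the gradient stays away from zero, as it usually does near a solution on the boundary. This leaves open the question behind that work: can a projected method be CG on unconstrained problems and still be as fast as (1.1) under constraints?

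Two families of methods give partial answers.

The first family keeps the CG recursion. Active-set methods [5, 15, 19, 20] run CG on one face at a time, so (1.1) applies to each inner solve and not to the whole run. For bound constraints, Dostál and Schöberl [5] obtain finite termination and a global convergence factor of the form $1-c/\kappa$. Recent projected and proximal variants of nonlinear CG and momentum methods appear in [9, 13].

The second family gives up the CG recursion and uses acceleration [1, 17]. The best linear rate we know of is that of Prox-ITEM [21], whose squared error decreases asymptotically by $(1-\kappa^{-1/2})^2$ per gradient. This is optimal for general smooth strongly convex functions [6]. For large $\kappa$, it corresponds to twice as many iterations as (1.1). Karimi and Vavasis [12] combine the two families for unconstrained problems.

We answer the question affirmatively when $f$ is strongly convex and $\mu$ and $L$ are known. A single method, using only projections onto $\Omega$ and a fixed number of vectors, has the following properties.

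- For quadratic $f$, it satisfies (1.1) for **every** closed convex $\Omega$ and every $k$, at one matrix-vector product per iteration (Theorem 4.2). Its trial points attain the exact dimension-free minimax error among deterministic methods (Proposition 4.3).
- For quadratic $f$ and affine $\Omega$, it **is** the CG method (Theorem 5.1). With restarts, it terminates finitely on nondegenerate polyhedral problems (Theorem 5.2).
- For any strongly convex $f$ with Lipschitz gradient, it has the optimal order of complexity $O(\sqrt\kappa\log(1/\varepsilon))$ (Theorem 3.2).

To our knowledge, no method in the literature has been shown to satisfy (1.1) under general convex constraints.

Several ingredients have precedents. Lower quadratic models and their averaging come from [3, 4, 7, 17]. Measuring CG steps by a potential, with an accelerated step as fallback, is the idea of [11, 12]. Without constraints, our Step 4 is the Chebyshev iteration [8], and the scalars in Step 3 obey the Gauss-Radau recurrence of [14]. The new ingredient is a computable potential built from an upper and a lower model. For quadratic $f$, it admits a projected Chebyshev step with no loss, and on affine sets CG minimizes it.

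Sect. 2 describes the method and Sect. 3 treats general objectives. Sect. 4 proves (1.1). Sect. 5 proves the reduction to CG and finite termination.

## 2 The Projected CG Method

We consider

$$\min_{x\in\Omega}f(x),\tag{2.1}$$

where $\Omega\subseteq R^n$ is nonempty, closed and convex. We write $g=\nabla f$ and $g_k=g(x_k)$, and $P_\Omega$ denotes the Euclidean projection. The following assumption is in force throughout.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz on $R^n$, with known constants $0<\mu<L$.

Let $x^*$ be the solution of (2.1) and $f^*=f(x^*)$. As in [22], put $r_k=P_\Omega(x_k-g_k)-x_k$. For $x_k\in\Omega$, we have $r_k=0$ exactly when $x_k=x^*$. Define $\Delta$, $a$, $b$ and $h$ by

$$\Delta=L-\mu,\qquad a=\sqrt{\mu/\Delta}=\sinh h,\qquad b=\sqrt{L/\Delta}=\cosh h .$$

Then $b^2-a^2=1$, $e^{-2h}=\rho$ and $T_k\big(\frac{\kappa+1}{\kappa-1}\big)=\cosh 2kh$.

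An *upper model* is a quadratic $U\ge f$ with Hessian $LI$. A *lower model* is a quadratic $\ell\le f$ with Hessian $\mu I$. For any point $w$, which we call an *anchor*, the function

$$M^\nu_w(x)=f(w)+g(w)^T(x-w)+\tfrac\nu2\|x-w\|^2$$

is an upper model for $\nu=L$ and a lower model for $\nu=\mu$.

**Definition 2.1.** A *state* is a triple $(U,\ell,\psi)$ consisting of an upper model, a lower model and a number $\psi>0$. With $C=\cosh\psi$ and $S=\sinh\psi$, its *trial point* and its *potential* are

$$z=\arg\min_{x\in\Omega}\big\{aC\,U(x)+bS\,\ell(x)\big\},\qquad \Phi=C^2U(z)-S^2\ell(z).$$

Computing $z$ and $\Phi$ takes one projection and no evaluation of $f$. Indeed, if $m_U$ and $m_\ell$ are the unconstrained minimizers of the two models, then

$$z=P_\Omega\Big(\frac{bC\,m_U+aS\,m_\ell}{bC+aS}\Big).\tag{2.2}$$

**Algorithm 1. (The projected CG method)**

**Step 0.** Choose $x_0\in\Omega$ and stop if $r_0=0$. Set $s_1=t_1=x_0$, $(U_1,\ell_1,\psi_1)=(M^L_{x_0},M^\mu_{x_0},h)$ and $k:=1$.

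**Step 1.** Let $z_k$ and $\Phi_k$ be the trial point and potential of $(U_k,\ell_k,\psi_k)$. Put $\bar d=z_k-x_{k-1}$ and

$$\hat x=x_{k-1}-\frac{g_{k-1}^T\bar d}{(g(z_k)-g_{k-1})^T\bar d}\,\bar d,$$

with $\hat x=z_k$ if $\bar d=0$. Among those of $\hat x,z_k,x_{k-1}$ that lie in $\Omega$, let $x_k$ be one with the least value of $f$.

**Step 2.** If $r_k=0$, stop.

**Step 3 (CG update).** Put

$$G_\mu=f(x_k)-\min_\Omega\ell_k,\qquad G_L=f(x_k)-\min_\Omega U_k,\qquad R_\nu=\frac{\|r_k\|^2}{2\nu},\qquad \xi_\nu=\frac{R_\nu}{R_\nu+G_\nu}$$

for $\nu=\mu,L$. If a denominator vanishes, go to Step 4. Otherwise set

$$s=x_k+\xi_\mu(s_k-x_k),\qquad t=x_k+\xi_L(t_k-x_k).$$

If the state $(M^L_t,M^\mu_s,\psi_k+2h)$ has potential at most $\Phi_k$, accept it and go to Step 6.

**Step 4 (Chebyshev update).** Set

$$s=z_k+\frac{\sinh\psi_k}{\sinh(\psi_k+2h)}(s_k-z_k),\qquad t=z_k-\frac{\cosh\psi_k}{\cosh(\psi_k+2h)}(t_k-z_k).$$

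If the state $(M^L_t,M^\mu_s,\psi_k+2h)$ has potential at most $\Phi_k$, accept it and go to Step 6.

**Step 5 (averaging update).** Define $\psi'>\psi_k$ and $\theta\in(0,1)$ by

$$\sinh^2\psi'=b\sinh\psi_k\,\sinh(\psi_k+h),\qquad \theta=\sinh^2\psi_k/\sinh^2\psi'.$$

Accept the state $\big(M^L_{z_k},\ \theta\ell_k+(1-\theta)M^\mu_{z_k},\ \psi'\big)$, and set $s=z_k+\theta(s_k-z_k)$ and $t=z_k$.

**Step 6.** Let $(U_{k+1},\ell_{k+1},\psi_{k+1})$ be the accepted state, and set $s_{k+1}=s$ and $t_{k+1}=t$. Put $k:=k+1$ and return to Step 1.

**Remark 2.2.** Each model is stored as one vector and one scalar. An iteration evaluates $f$ and $g$ at no more than six points. It makes at most seven projections: one to test $\hat x$, one for $r_k$, two for $G_\mu$ and $G_L$, and up to three for trial points, the last of which is $z_{k+1}$.

If $f$ is quadratic, only $g(z_k)$ requires a matrix-vector product. The other five points are affine combinations of points whose gradients are known, and function values follow from gradients.

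We use the following notation for a state with trial point $z$:

$$u=U(z)-f(z),\quad v=f(z)-\ell(z),\quad q=g(z)-\nabla U(z),\quad p=\nabla\ell(z)-g(z),$$

$$D=aC+bS=\sinh(\psi+h),\qquad y=\frac{aCq-bSp}{D}.$$

**Lemma 2.3.** *Every state satisfies $u,v\ge0$ and*

$$\Phi=f(z)+C^2u+S^2v,\qquad \|q\|^2\le2\Delta u,\tag{2.3}$$

$$g(z)^T(x-z)\ge y^T(x-z),\quad\forall x\in\Omega.\tag{2.4}$$

*Proof.* The identity follows from $C^2-S^2=1$. The function $U-f$ is nonnegative and has a $\Delta$-Lipschitz gradient, which gives the bound on $q$. The gradient of $aCU+bS\ell$ at $z$ equals $D(g(z)-y)$, so (2.4) is the optimality condition for $z$. □

The next lemma compares two states. Primes refer to a second state $(U',\ell',\psi')$, with one convention: $u',v',q',p'$ are formed from $U'$ and $\ell'$ at the **old** point $z$. Put

$$E_\pm=\cosh(\psi'\pm h)=bC'\pm aS'.$$

**Lemma 2.4.** *Let $e=z'-z$. For every $\omega\ge1/D'$,*

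$$\Phi'\le f(z)+C'^2u'+S'^2v'-W^Te+\Delta E_+\big(\tfrac12E_--\omega ab\big)\|e\|^2,\tag{2.5}$$

*where*

$$W=(\omega D'-1)\,y+C'(C'-\omega a)\,q'+S'(S'+\omega b)\,p'.$$

*Proof.* Expand $U'$ and $\ell'$ about $z$. Since $LC'^2-\mu S'^2=\Delta E_+E_-$, we get

$$\Phi'=f(z)+C'^2u'+S'^2v'+\big(g(z)-C'^2q'-S'^2p'\big)^Te+\tfrac12\Delta E_+E_-\|e\|^2 .$$

The optimality condition for $z'$, tested at $z\in\Omega$, is

$$\big(D'g(z)-aC'q'+bS'p'\big)^Te+\Delta abE_+\|e\|^2\le0 .$$

Subtracting $\omega$ times this nonpositive quantity from the expression for $\Phi'$ gives an upper bound. In that bound, $g(z)^Te$ has the coefficient $1-\omega D'\le0$. By (2.4) with $x=z'$, we may replace $g(z)^Te$ by $y^Te$. This gives (2.5). □

## 3 Global Convergence

We first show that the potential never increases.

**Lemma 3.1.** *Algorithm 1 satisfies $\Phi_{k+1}\le\Phi_k\le f(x_0)$ for all $k$.*

*Proof.* By (2.2), $z_1=P_\Omega\big(x_0-\frac{2}{L+\mu}g_0\big)$. With $e=z_1-x_0$, the projection inequality gives

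$$\Phi_1=f(x_0)+g_0^Te+\tfrac{L+\mu}2\|e\|^2\le f(x_0).$$

Steps 3 and 4 test the inequality $\Phi_{k+1}\le\Phi_k$ explicitly, so only Step 5 remains. There

$$u'=0,\quad q'=0,\quad v'=\theta v,\quad p'=\theta p,\quad S'^2=bSD,\quad \theta=S^2/S'^2 .$$

Take $\omega=E_-/(ab)$ in Lemma 2.4. Then

$$\omega D'-1=\frac{(bC'-aS')(aC'+bS')-ab}{ab}=\frac{S'C'}{ab}>0,\qquad S'+\omega b=\frac{bC'}a .$$

It follows that

$$W=\frac{S'C'C}{bD}\,q+\frac{C'S}{a}\Big(\frac{bS}{S'}-\frac{S'}{D}\Big)p=\frac{S'C'C}{bD}\,q .$$

The coefficient of $\|e\|^2$ in (2.5) is $-\frac12\Delta E_+E_-$, and $E_+E_-=C'^2+a^2\ge C'^2$. Maximizing over $e$ and using (2.3), we obtain

$$\Phi'\le f(z)+S^2v+\frac{\|W\|^2}{2\Delta C'^2}\le f(z)+S^2v+\frac{S}{bD}\,C^2u\le\Phi,$$

because $S\le bD$. □

**Theorem 3.2.** *Let Assumption 1 hold. For every closed convex $\Omega$, the iterates of Algorithm 1 are feasible and satisfy*

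$$f(x_k)-f^*\le f(z_k)-f^*\le e^{\,4-k/\sqrt\kappa}\big(f(x_0)-f^*\big).$$

*In particular, unless the algorithm stops at $x^*$, we have $x_k\to x^*$ and $r_k\to0$.*

*Proof.* Feasibility and the first inequality follow from Step 1. Consider the $k$th state, and put $\lambda=bS/D\in(0,1)$, so that $y+\lambda p=aCq/D$. For $x\in\Omega$, (2.4) and (2.3) give

$$\begin{aligned}
f(x)&\ge\lambda\ell(x)+(1-\lambda)M^\mu_z(x)\\
&\ge f(z)-\lambda v+(y+\lambda p)^T(x-z)+\tfrac\mu2\|x-z\|^2\\
&\ge f(z)-\lambda v-\frac{a^2C^2\|q\|^2}{2\mu D^2}\ \ge\ f(z)-v-\frac{C^2u}{S^2}.
\end{aligned}$$

Taking $x=x^*$ and using Lemma 3.1, we get

$$S^2\big(f(z)-f^*\big)\le\Phi-f(z)\le f(x_0)-f(z).$$

Writing $S_k=\sinh\psi_k$ and $C_k=\cosh\psi_k$, we conclude that

$$f(z_k)-f^*\le\frac{f(x_0)-f^*}{1+S_k^2}.\tag{3.1}$$

It remains to bound $S_k$ from below. Since $\sinh(\psi+2h)\ge b\sinh(\psi+h)\ge\sinh\psi$, all three updates satisfy $S_{k+1}^2\ge bS_k(aC_k+bS_k)$. Hence

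$$S_{k+1}^2\ge S_k^2+aS_k,\qquad S_{k+1}^2\ge b(a+b)S_k^2=\frac{S_k^2}{1-\kappa^{-1/2}}\ge e^{1/\sqrt\kappa}S_k^2 .$$

As $S_1=a\ge\kappa^{-1/2}$, the first inequality gives $S_{k+1}\ge S_k+a/3$. Thus $S_{k_0}\ge1$ for $k_0=\lceil3\sqrt\kappa\rceil\le4\sqrt\kappa$. The second inequality then gives $1+S_k^2\ge e^{k/\sqrt\kappa-4}$ for $k\ge k_0$. For $k<k_0$ this estimate is trivial. Substituting it in (3.1) proves the bound.

The last assertion follows from strong convexity and the continuity of $g$ and $P_\Omega$. □

## 4 The CG Bound for Quadratic Objectives

From now on,

$$f(x)=\tfrac12x^TAx-c^Tx,\qquad A=A^T,\qquad \mu I\preceq A\preceq LI.\tag{4.1}$$

For a state $(M_t^L,M_s^\mu,\psi)$, exact Taylor expansion gives

$$q=(LI-A)(t-z),\quad u=\tfrac12q^T(t-z),\qquad p=(A-\mu I)(s-z),\quad v=\tfrac12p^T(s-z).\tag{4.2}$$

The following lemma is the key step. It shows that for quadratics the Chebyshev update never fails, whatever the projection does.

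**Lemma 4.1.** *Let $f$ satisfy (4.1). If $U_k=M^L_{t_k}$ and $\ell_k=M^\mu_{s_k}$, then the state formed in Step 4 has potential at most $\Phi_k$. Consequently, Step 5 is never reached and $\psi_k=(2k-1)h$.*

*Proof.* By (4.2) and the formulas in Step 4,

$$C'q'=-Cq,\qquad S'p'=Sp,\qquad C'^2u'=C^2u,\qquad S'^2v'=S^2v.\tag{4.3}$$

Take $\omega=E_-/(2ab)$ in Lemma 2.4, so that the term in $\|e\|^2$ vanishes. Since $2ab=\sinh2h$ and $\psi'-h=\psi+h$,

$$\omega D'-1=\frac{\cosh(\psi'-h)\sinh(\psi'+h)-\sinh2h}{2ab}=\frac{\sinh(\psi'-h)\cosh(\psi'+h)}{2ab}=\frac{DE_+}{2ab}>0 .$$

The definition of $E_\pm$ gives $C'-\omega a=E_+/(2b)$ and $S'+\omega b=E_+/(2a)$. By (4.3), therefore,

$$W=\frac{E_+}{2ab}\big(aCq-bSp+aC'q'+bS'p'\big)=0 .$$

Now (2.5) and (4.3) give $\Phi'\le f(z)+C^2u+S^2v=\Phi$.

The hypothesis on $U_k$ and $\ell_k$ holds for $k=1$ and is preserved by Steps 3 and 4. The last assertion follows by induction. □

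**Theorem 4.2.** *Let $f$ satisfy (4.1), and let $\Omega$ be any nonempty closed convex set. Then Algorithm 1 satisfies*

$$f(x_k)-f^*\le f(z_k)-f^*\le\frac{f(x_0)-f^*}{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)^2}.$$

*The point $z_k$ is computed from $k$ gradients, namely those at $x_0,z_1,\dots,z_{k-1}$.*

*Proof.* Consider the $k$th state. By (2.4), for $x\in\Omega$,

$$f(x)\ge f(z)+y^T(x-z)+\tfrac12(x-z)^TA(x-z)\ge f(z)-\tfrac12y^TA^{-1}y.\tag{4.4}$$

Work in an orthonormal eigenbasis of $A$. Let $\lambda$ be an eigenvalue, and let $\tau$ and $\sigma$ be the corresponding coordinates of $t-z$ and $s-z$. By (4.2), the corresponding coordinate of $Dy$ is

$$aC(L-\lambda)\tau-bS(\lambda-\mu)\sigma .$$

Observe that $a^2(L-\lambda)+b^2(\lambda-\mu)=\lambda$. By the Cauchy-Schwarz inequality, the square of this coordinate is at most

$$\lambda\big(C^2(L-\lambda)\tau^2+S^2(\lambda-\mu)\sigma^2\big).$$

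Dividing by $2\lambda$ and summing over the basis yields

$$\tfrac12D^2\,y^TA^{-1}y\le C^2u+S^2v=\Phi-f(z).$$

Together with (4.4) and Lemma 3.1, this gives

$$D^2\big(f(z)-f^*\big)\le\Phi-f(z)\le f(x_0)-f(z).\tag{4.5}$$

By Lemma 4.1, $1+D^2=\cosh^2(\psi_k+h)=\cosh^22kh$, and the bound follows. The count of gradients follows from Remark 2.2. □

The first inequality in (4.5) also gives a computable upper bound on the error.

The next proposition shows that Theorem 4.2 cannot be improved. It is the classical resisting-oracle bound for unconstrained problems (see [16]). We include a proof because the exact constant matters here.

**Proposition 4.3.** *Let $n\ge2k+2$, $\Omega=R^n$ and $x_0=0$. For every deterministic method that evaluates $f$ and $g$ at $k$ points, there is a function (4.1), with $x^*\ne x_0$, for which the output $w$ satisfies*

$$f(w)-f^*\ge T_k\!\left(\tfrac{\kappa+1}{\kappa-1}\right)^{-2}\big(f(x_0)-f^*\big).$$

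*Proof.* Put $T=T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ and $\chi(\lambda)=T_k\big(\frac{L+\mu-2\lambda}{\Delta}\big)/T$. Then $\chi(0)=1$, and $\chi(\lambda_i)=(-1)^i/T$ at certain points $\mu=\lambda_0<\dots<\lambda_k=L$. Choose weights $\omega_i>0$ with sum one, proportional to $1/\big(\lambda_i\prod_{j\ne i}|\lambda_i-\lambda_j|\big)$.

A divided difference of order $k$ annihilates polynomials of degree less than $k$. Hence $\sum_i\omega_i\chi(\lambda_i)\big(\pi(\lambda_i)-\chi(\lambda_i)\big)=0$ for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Thus $\sum_i\omega_i\pi(\lambda_i)^2\ge T^{-2}$.

On $R^{k+1}$, define

$$\varphi(\zeta)=\sum_i\big(\tfrac12\lambda_i\zeta_i^2-\sqrt{\omega_i\lambda_i}\,\zeta_i\big).$$

The inequality just proved says that $\varphi-\min\varphi\ge T^{-2}(\varphi(0)-\min\varphi)$ on the $k$th Krylov space generated by $\nabla\varphi(0)$. Change to the Lanczos basis. Then the Hessian is tridiagonal, and the $j$th Krylov space is spanned by the first $j$ coordinate vectors.

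For a matrix $V$ with orthonormal columns $v_1,\dots,v_{k+1}\in R^n$, set

$$f(x)=\varphi(V^Tx)+\tfrac\mu2\|x-VV^Tx\|^2 .$$

Let $w_1,\dots,w_k$ be the queries and $w_{k+1}$ the output. Choose each $v_j$ orthogonal to $w_1,\dots,w_j$ and $v_1,\dots,v_{j-1}$. This is consistent, because the answer at $w_j$ then depends only on $v_1,\dots,v_j$. The vector $V^Tw_{k+1}$ lies in the $k$th Krylov space, which proves the claim. □

## 5 Reduction to the CG Method and Finite Termination

Algorithm 1 never forms a conjugate direction explicitly. Nevertheless, it reproduces CG on affine sets.

**Theorem 5.1.** *Let $f$ satisfy (4.1), and let $\Omega$ be an affine subspace. Then the update in Step 3 is always accepted, and $x_k$ is the $k$th iterate of the CG method for the restriction of $f$ to $\Omega$. Equivalently, it is the $k$th iterate of the PRP method with exact line search.*

*In particular, Algorithm 1 stops at $x^*$ within $m$ iterations, where $m$ is the number of distinct eigenvalues of the reduced Hessian.*

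*Proof.* All iterates and anchors lie in $\Omega$, and $-r_k$ is the gradient of the restricted function. We may therefore assume that $\Omega=R^n$.

Let $d_k$ and $\alpha_k$ be the CG directions and stepsizes, and let $K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$, with $K_0=\{0\}$. We use the standard relations [10]

$$d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad g_k\perp K_k,\qquad Ad_k\perp K_k,\qquad f(x_k)-f(x_{k+1})=\tfrac12\alpha_k\|g_k\|^2 .$$

The minimizer and the minimum of $M^\nu_w$ are

$$m^\nu(w)=w-g(w)/\nu,\qquad V^\nu(w)=f(w)-\|g(w)\|^2/(2\nu).$$

The map $m^\nu$ is affine, and $\nabla V^\nu(w)=g(m^\nu(w))$. The function $V^\mu$ is concave, $V^L$ is convex, and $V^\mu\le f^*\le V^L$.

We prove the following statement by induction on $k$, as long as $g_{k-1}\ne0$. The point $x_{k-1}$ is the CG iterate. For each of $(\nu,w)=(\mu,s_k)$ and $(\nu,w)=(L,t_k)$, there is $\tau>0$ such that

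$$w\in x_0+K_{k-1},\qquad m^\nu(w)=x_{k-1}+\tau d_{k-1},\qquad V^\nu(w)=f(x_{k-1})-\tfrac12\tau\|g_{k-1}\|^2.\tag{5.1}$$

For $k=1$, this holds with $\tau=1/\nu$. Assume that it holds for $k$.

(i) *The new iterate.* By (2.2) and (5.1), $z_k-x_{k-1}$ is a positive multiple of $d_{k-1}$. Step 1 is then an exact line search along $d_{k-1}$, so $x_k$ is the CG iterate. Suppose that $g_k\ne0$.

(ii) *The new anchors.* Fix one of the two pairs $(\nu,w)$. Write $G=G_\nu$, $R=R_\nu$ and $w_\xi=x_k+\xi(w-x_k)\in x_0+K_k$. By (5.1),

$$G=\tfrac12(\tau-\alpha_{k-1})\|g_{k-1}\|^2.\tag{5.2}$$

Both $w-x_k$ and $g(w)$ belong to $K_k$. The derivative of $V^\nu(w_\xi)$ at $\xi=0$ is therefore

$$(g_k-Ag_k/\nu)^T(w-x_k)=-g_k^T\big(g(w)-g_k\big)/\nu=2R>0 .$$

Together with the values at $\xi=0$ and $\xi=1$, this determines the quadratic:

$$V^\nu(w_\xi)=f(x_k)-(1-\xi)^2R-\xi^2G.\tag{5.3}$$

For $\nu=\mu$, we have $G\ge f(x_k)-f^*>0$. For $\nu=L$, the function (5.3) is nonconstant and bounded below, so $R+G<0$. In both cases, $\xi=R/(R+G)$ is well defined and $\tau':=(1-\xi)/\nu$ is positive.

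Using $\xi G=(1-\xi)R$, (5.2) and (5.3), we find

$$m^\nu(w_\xi)=x_k-\tau'g_k+\xi(\tau-\alpha_{k-1})d_{k-1}=x_k+\tau'd_k,\qquad V^\nu(w_\xi)=f(x_k)-\tfrac12\tau'\|g_k\|^2 .$$

Thus the anchors of Step 3 satisfy (5.1) for $k+1$.

(iii) *Acceptance.* We have $\nabla V^\nu(w_\xi)=g_k+\tau'Ad_k\perp K_k$. Hence the anchors of Step 3 maximize $V^\mu$ and minimize $V^L$ over $x_0+K_k$.

When $\Omega=R^n$, formula (2.2) gives $LC^2\|z-m_U\|^2=\mu S^2\|z-m_\ell\|^2$. The potential of any state $(M^L_t,M^\mu_s,\psi)$ is therefore

$$\Phi=C^2V^L(t)-S^2V^\mu(s).$$

The anchors that Step 4 would produce also lie in $x_0+K_k$. So the potential in Step 3 is at most the potential in Step 4, which is at most $\Phi_k$ by Lemma 4.1. The update in Step 3 is accepted, and the induction is complete. □

To carry finite termination over to polyhedra, we add restarts.

**Algorithm 2. (The restarted method)** Choose $\bar x_0\in\Omega$. For $j=0,1,\dots$, run $2^j$ iterations of Algorithm 1 from $P_\Omega(\bar x_j-g(\bar x_j)/L)$, and call the last iterate $\bar x_{j+1}$. Stop if Algorithm 1 stops.

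**Theorem 5.2.** *Let $f$ satisfy (4.1).*

*(a) For every closed convex $\Omega$, after $J$ cycles, that is, after $k=2^J-1$ iterations,*

$$f(\bar x_J)-f^*\le(k+1)^2\rho^{2k}\big(f(\bar x_0)-f^*\big).$$

*(b) Let $\Omega$ be a polyhedron, and suppose that $-g(x^*)$ lies in the relative interior of the normal cone at $x^*$. Let $m$ be the number of distinct eigenvalues of the Hessian reduced to the smallest face $F$ containing $x^*$. Then there is $\delta>0$, independent of $\bar x_0$, such that Algorithm 2 stops at $x^*$ within*

$$O\Big(m+\sqrt\kappa\,\log\big(2+(f(\bar x_0)-f^*)/\delta\big)\Big)$$

*iterations.*

*Proof.* (a) The projected gradient step does not increase $f$. By Theorem 4.2, cycle $j$ multiplies the error by at most $4\rho^{2^{j+1}}$. Multiplying these factors gives (a).

(b) Let $H$ be the affine hull of $F$, and put $g^*=g(x^*)$. The point $x^*$ lies in the relative interior of $F$ and minimizes $f$ on $H$. The normal cone of $\Omega$ is constant on that relative interior, and it spans the orthogonal complement of $H-x^*$.

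Fix a compact interval $\Lambda\subset(0,\infty)$ containing $1$, $1/\mu$ and $1/L$. By the nondegeneracy assumption, there is $\epsilon>0$ such that $H$ and $\Omega$ have the following two properties (compare [2]). First, every point of $H$ within distance $\epsilon$ of $x^*$ lies in $F$. Second,

$$P_\Omega(x^*-\lambda g^*+e)=P_H(x^*-\lambda g^*+e)\in F,\qquad \lambda\in\Lambda,\quad\|e\|\le\epsilon.\tag{5.4}$$

Run Algorithm 1 with $H$ in place of $\Omega$, from a point $x_0\in F$. By Theorem 5.1 its iterates are those of CG, so $\|x_k-x^*\|\le\sqrt\kappa\,\|x_0-x^*\|$. Apart from the feasibility test of $\hat x=x_k$, it projects only three kinds of points:

- the points $x_k-g_k$;
- the points $w-g(w)/\nu=x^*-g^*/\nu+(I-A/\nu)(w-x^*)$, where $w$ is an anchor;
- convex combinations of two points of the second kind.

We bound $(\nu I-A)(w-x^*)$. Put $B=LI-A$ for $\nu=L$ and $B=A-\mu I$ for $\nu=\mu$, so that $0\preceq B\preceq\Delta I$. Let $V^\nu$ be the function in the proof of Theorem 5.1, formed for the restriction of $f$ to $H$. Diagonalizing the reduced Hessian gives

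$$|V^\nu(w)-f^*|\ge\frac{\mu}{2\nu}(w-x^*)^TB(w-x^*)\ge\frac{\mu}{2\nu\Delta}\|B(w-x^*)\|^2 .$$

Each anchor optimizes $V^\nu$ over a set containing $x_0$. The left side is therefore at most $|V^\nu(x_0)-f^*|=O(\|x_0-x^*\|^2)$.

Thus every projected point has the form in (5.4), with $\|e\|=O(\|x_0-x^*\|)$ uniformly in $k$. If $x_0$ is close enough to $x^*$, induction over the successive projections shows that the runs on $H$ and on $\Omega$ coincide.

By (5.4) and strong convexity, there is $\delta>0$ such that $f(\bar x_j)-f^*\le\delta$ places the starting point of cycle $j$ in $F$ and this close to $x^*$. If also $2^j\ge m$, that cycle stops at $x^*$ by Theorem 5.1. Finally, for $j\ge1$ we have

$$f(\bar x_j)-f^*\le4\rho^{2^j}\big(f(\bar x_0)-f^*\big),\qquad \rho\le e^{-2/\sqrt\kappa},$$

which gives the stated number of iterations. □

## 6 Conclusions

We have shown that, for strictly convex quadratics with known spectral bounds, a convex constraint does not change the worst-case error bound of CG. The method attaining this bound has a short recurrence and coincides with CG on affine sets. It keeps the optimal order of complexity for nonquadratic strongly convex objectives. The restriction of (1.1) to quadratics is necessary, by the lower bound in [6].

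The analysis assumes exact arithmetic, and we report no numerical experiments. Unlike [22], it does not cover nonconvex objectives, and it evaluates $f$ at points that may be infeasible. The main remaining question is whether the same guarantees can be obtained without knowing $\mu$ and $L$.

## References

[1] J. Bok and J.M. Altschuler, Optimized methods for composite optimization: a reduction perspective, arXiv:2506.23756, 2025.

[2] J.V. Burke and J.J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.* 25 (1988) 1197–1211.

[3] S. Bubeck, Y.T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

[4] S. Chen, S. Ma and W. Liu, Geometric descent method for convex composite minimization, in: *Advances in Neural Information Processing Systems* 30, 2017.

[5] Z. Dostál and J. Schöberl, Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination, *Comput. Optim. Appl.* 30 (2005) 23–43.

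[6] Y. Drori and A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022) 101590.

[7] D. Drusvyatskiy, M. Fazel and S. Roy, An optimal first order method based on optimal quadratic averaging, *SIAM J. Optim.* 28 (2018) 251–271.

[8] G.H. Golub and R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* 3 (1961) 147–168.

[9] S. Hamana and Y. Narushima, Proximal nonlinear conjugate gradient methods for composite optimization, arXiv:2604.11150, 2026.

[10] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952) 409–436.

[11] S. Karimi and S. Vavasis, A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent, arXiv:1712.09498, 2017.

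[12] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, *Math. Program. Comput.* 16 (2024) 229–254.

[13] M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone and D. Scuppa, Projected gradient methods with momentum, arXiv:2601.16683, 2026.

[14] G. Meurant and P. Tichý, On computing quadrature-based bounds for the A-norm of the error in conjugate gradients, *Numer. Algorithms* 62 (2013) 163–191.

[15] J.J. Moré and G. Toraldo, On the solution of large quadratic programming problems with bound constraints, *SIAM J. Optim.* 1 (1991) 93–113.

[16] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[17] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[18] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Fr. Inform. Rech. Oper.* 16 (1969) 35–43.

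[19] B.T. Polyak, The conjugate gradient method in extreme problems, *USSR Comput. Math. Math. Phys.* 9 (1969) 94–112.

[20] T. Schmelzer and M. Stoll, Non-negative conjugate gradients, arXiv:2607.22121, 2026.

[21] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A.B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929, 2026.

[22] W. Zhou, A projected PRP method for optimization with convex constraint, *Pacific J. Optim.* 17 (2021) 47–55.
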